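# A Short Proof That Grassmannian Hashing Is Locality Sensitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Atev, Wright and Lerman hash a $d$-dimensional subspace of $\mathbb R^D$ by testing whether a random line lies within a fixed angle of it. Their main theorem says that this family is locality sensitive at sufficiently small radii for every approximation factor $c>\sqrt d$. We give a short proof, using a comparison of two arcs on a circle and one Taylor expansion. For fixed dimensions and threshold angle, the proof also gives the sharp small-radius threshold for $c$. This threshold is at most $\sqrt d$ and is always less than $\sqrt{\pi/2}$.

## 1. Formulation: Hashing with Lines

**The hashing family.** A hashing family is useful for search when the collision probability $p_1$ of near pairs exceeds the collision probability $p_2$ of far pairs [3]. In this section we recall the family of Wang, Atev, Wright and Lerman [1, 2] and state when it has such a gap.

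Fix $1\le d'\le d<D$ and $0<\theta_0<\pi/2$. Write $G(D,d)$ for the set of $d$-dimensional subspaces of $\mathbb R^D$, and $P_L$ for the orthogonal projection onto $L$.

**Definition 1.1.** Let $x$ be drawn from the uniform probability measure $\mu$ on $S^{D-1}$. For a subspace $L$, put $h_x(L)=1$ if the angle between $x$ and $L$ is at most $\theta_0$, that is, if $|P_Lx|^2\ge\cos^2\theta_0$. Otherwise put $h_x(L)=0$.

We use the classical normal form of a pair of subspaces [4]. Let $L\in G(D,d)$, $M\in G(D,d')$ and $k=\min\{d',D-d\}$. There are orthonormal bases $(e_i)$ of $L$ and $(f_i)$ of $L^\perp$ such that $M$ has the orthonormal basis

$$
m_i=\cos\theta_i\,e_i+\sin\theta_i\,f_i\quad(i\le k),\qquad m_i=e_i\quad(k<i\le d').\tag{1}
$$

The vector $\Theta=(\theta_1,\dots,\theta_k)\in[0,\pi/2]^k$ lists, in any order, the principal angles that can be nonzero. Every such vector occurs, and $\operatorname{dist}_G(L,M)$ is its Euclidean norm $|\Theta|$.

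By orthogonal invariance, the collision probability $g(\Theta)=\mu\{x:h_x(L)=h_x(M)\}$ depends only on $\Theta$. For $c>1$ and $0<cR\le\sqrt k\,\pi/2$, put

$$
p_1=\inf_{|\Theta|\le R}g(\Theta),\qquad p_2=\sup_{|\Theta|\ge cR}g(\Theta).
$$

The family is *locality sensitive* at $(R,c)$ if $p_1>p_2$. Its sublinearity exponent is $\rho=\ln p_1/\ln p_2$.

**Theorem 1.2 (line queries).** *Let $d'=1$, $\theta_0\le\pi/4$, $c>1$ and $0<cR\le\pi/2$. Then $p_1>p_2$ if and only if $R<2\theta_0$.*

For the main theorem, let $w$ be uniform on $S^{k-1}$, where $S^0=\{\pm1\}$, and define

$$
c_k=\frac1{\sqrt k\;\mathbb E|w_1|}.
$$

**Theorem 1.3 (subspace queries).** *Let $d'=d$ and $0<\theta_0<\pi/2$. Then $c_k\le\sqrt d$ and $c_k<\sqrt{\pi/2}$. For every $c>c_k$ there is $R_0=R_0(c,\theta_0,d,D)>0$ such that*

$$
0<p_2<p_1<1\qquad\text{for all }0<R<R_0 .
$$

*If $1<c<c_k$, then $p_1<p_2$ for all sufficiently small $R$. For every fixed $c>1$, we have $\rho\to c_k/c$ as $R\to0$.*

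**Earlier work.** We refer to the theorems of [1] in the form given in its supplement [2]. Theorem 1.3 contains their Theorem 3.3, which assumes $c>\sqrt d$ and $\theta_0<\pi/6$. Theorem 1.2 gives the exact range of radii for their Theorem 3.2. The subspace search methods of [5, 6] use different constructions, and we know of no treatment of these two theorems other than [2].

The plan of expanding $g$ at the origin comes from [2], which also singles out the two extreme configurations: equal angles, and one nonzero angle. That argument computes a coordinate derivative. It then seeks a chain rule by differentiating volumes of moving polyhedral cones and approximating smooth regions by such cones. We compute the first-order term in all directions at once, which removes these steps. No result of [1, 2] is used.

Two other ingredients have precedents. Reducing a collision probability to a uniform angle in a plane is familiar from random hyperplane rounding and hashing [7, 8]. The function $N$ in Lemma 3.2 is, up to a constant, the support function of the Segre zonoid, studied by Bürgisser and Lerario [9, Section 5]. The bounds we need for it are standard, and we include their proofs.

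## 2. Investigation of Parameters

This section describes the roles of $c$ and $D$. It is not needed for the proofs of the two theorems.

**The approximation factor.** The usual formula for $\mathbb E|w_1|$ gives $c_k=\sqrt{\pi/k}\;\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$. When $D\ge2d$ we have $k=d$, and the two thresholds compare as follows.

| $d$ | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\sqrt d$ | 1 | 1.414 | 1.732 | 2 | 3.162 | $\infty$ |
| $c_d$ | 1 | 1.111 | 1.155 | 1.178 | 1.222 | 1.253 |

Thus, for hashing with lines and $d\ge2$, the condition $c>\sqrt d$ is not necessary. It would be necessary for $k=d$ if the first-order term of $g$ were linear in the angles, as the chain rule in [2, Appendix A.1] asserts. By Lemma 3.2 below, this term is a multiple of $N$. For $k\ge2$ it is not linear, because $N(1,\dots,1)=1<k\,\mathbb E|w_1|=kN(1,0,\dots,0)$.

**The ambient dimension.** Let $\Phi$ be the standard normal distribution function. The following is proved in Appendix A.3.

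**Proposition 2.1.** *Fix $d'=d$, $\theta_0\in(0,\pi/2)$ and the far radius $cR\in(0,\pi/2]$. Let $D\to\infty$.*

*(a) If $d\ge2$ and $R\in(0,cR)$ is fixed, then $p_1<p_2$ for all large $D$.*

*(b) If $d=1$ and $R=\alpha/\sqrt D$ with $\alpha>0$ fixed, then $\rho\to2\Phi(\tfrac12\alpha\cot\theta_0)-1$.*

Part (a) shows that, for $d\ge2$, the radius $R_0$ in Theorem 1.3 must depend on $D$. Part (b) concerns the regime of Theorem 3.4 of [1], for which [2] derives $\lim\rho\le1/(1+e^{\alpha^2/2})$. That bound cannot hold for all $\alpha$, since the limit in (b) tends to $1$ as $\alpha\to\infty$.

## 3. Proof of Main Theorems

We use two lemmas, proved in Appendices A.1 and A.2. The first reduces all far pairs to those at distance exactly $cR$. The second evaluates $g$ near the origin.

**Lemma 3.1.** *The function $g$ is nonincreasing in each of $\theta_1,\dots,\theta_k$. If $\theta_0\le\pi/4$, then increasing $\theta_i$ from a value below $2\theta_0$ strictly decreases $g$.*

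**Lemma 3.2.** *Let $d'=d$. As $\Theta\to0$,*

$$
1-g(\Theta)=K\,N(\Theta)+O(|\Theta|^2),\qquad N(\Theta)=\mathbb E\Big(\sum_{i=1}^k\theta_i^2w_i^2\Big)^{1/2},
$$

*where $K>0$ and the implied constant depend only on $\theta_0,d,D$.*

**Proof of Theorem 1.2.** Here $k=1$. Lemma 3.1 gives $p_1=g(R)$ and $p_2=g(cR)$, and shows that $p_1>p_2$ when $R<2\theta_0$.

If $\theta_1\ge2\theta_0$, the triangle inequality shows that no $x$ makes an angle less than $\theta_0$ with both $L$ and $M$. The events $h_x(L)=1$ and $h_x(M)=1$ are then disjoint up to a null set, and their probabilities do not depend on $\theta_1$. So $g$ is constant on $[2\theta_0,\pi/2]$, and $p_1=p_2$ when $R\ge2\theta_0$. ∎

**Proof of Theorem 1.3.** We have

$$
|\Theta|\;\mathbb E|w_1|\ \le\ N(\Theta)\ \le\ |\Theta|/\sqrt k.\tag{2}
$$

The upper bound is Jensen's inequality with $\mathbb Ew_i^2=1/k$, and it is attained when all angles are equal. The lower bound follows by taking expectations in the Cauchy–Schwarz inequality $\sum\theta_i^2|w_i|\le|\Theta|\,(\sum\theta_i^2w_i^2)^{1/2}$. It is attained when only one angle is nonzero.

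By Lemma 3.1, scaling $\Theta$ down does not decrease $g$. Hence $p_2$ is the supremum of $g$ over $|\Theta|=cR$. Lemma 3.2 and (2) now give

$$
1-p_1=\frac K{\sqrt k}\,R+O(R^2),\qquad 1-p_2=\frac K{\sqrt k}\,\frac{c}{c_k}\,R+O(c^2R^2).\tag{3}
$$

All the assertions about $p_1$, $p_2$ and $\rho$ follow by fixing $c$ and letting $R\to0$.

It remains to bound $c_k$. From $\mathbb E|w_1|\ge\mathbb Ew_1^2=1/k$ we get $c_k\le\sqrt k\le\sqrt d$. If $\xi$ is a standard Gaussian vector in $\mathbb R^k$, then

$$
\sqrt{2/\pi}=\mathbb E|\xi_1|=\mathbb E|\xi|\;\mathbb E|w_1|<\sqrt k\;\mathbb E|w_1|,
$$

so $c_k<\sqrt{\pi/2}$. ∎

One can also hold $cR$ at a small positive value in (3) and let $R\to0$. Then $\rho\to0$, which is the fact behind Theorem 3.5 of [1] on queries that belong to the database.

## A. Appendix

### A.1. Monotonicity of $g$

**Proof of Lemma 3.1.** Fix $i$, and condition on the component $z$ of $x$ orthogonal to $e_i$ and $f_i$. Then

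$$
x=z+s(\cos\psi\,e_i+\sin\psi\,f_i),\qquad s^2=1-|z|^2,
$$

where $\psi$ is a uniform angle. By (1),

$$
|P_Lx|^2=s^2\cos^2\psi+|P_Lz|^2,\qquad |P_Mx|^2=s^2\cos^2(\psi-\theta_i)+|P_Mz|^2,
$$

and $P_Mz$ does not depend on $\theta_i$.

On the circle $\mathbb R/\pi\mathbb Z$, the events $h_x(L)=1$ and $h_x(M)=1$ are therefore arcs, possibly empty or full, centered at $0$ and $\theta_i$. Their half-lengths $a,b\in[0,\pi/2]$ do not depend on $\theta_i$. The hashes disagree on the symmetric difference of these arcs, which has length

$$
2\max\big\{|a-b|,\ \min\{\theta_i,\ a+b,\ \pi-a-b\}\big\}.\tag{4}
$$

The four entries correspond to arcs that are nested, overlap at one end, are disjoint, or cover the circle. The length (4) is nondecreasing in $\theta_i$, and averaging over $z$ proves the first assertion.

The second assertion is needed only for Theorem 1.2. As $z\to0$, both $a$ and $b$ tend to $\theta_0$. For $\theta_0\le\pi/4$, the length (4) thus tends to $2\min\{\theta_i,2\theta_0\}$. Given $t<t'$ with $t<2\theta_0$, it is strictly larger at $\theta_i=t'$ than at $\theta_i=t$ for all sufficiently small $z$. These $z$ have positive probability. ∎

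### A.2. First-Order Behavior of $g$

**Proof of Lemma 3.2.** Write

$$
x=\cos\varphi\;u+\sin\varphi\;v,
$$

with unit vectors $u\in L$, $v\in L^\perp$ and $\varphi\in[0,\pi/2]$. These three variables are independent, $u$ and $v$ are uniform on their spheres, and $\varphi$ has density

$$
q(\varphi)\propto\cos^{d-1}\varphi\,\sin^{D-d-1}\varphi.\tag{5}
$$

This density is bounded and Lipschitz on $[0,\pi/2]$, and $q(\theta_0)>0$. By definition, $h_x(L)=\mathbf 1\{\varphi\le\theta_0\}$.

Let $u_i,v_i$ be the coordinates of $u,v$ in the bases $(e_i),(f_i)$. Put $r=|\Theta|$ and

$$
Z=\sum_{i\le k}\theta_iu_iv_i .
$$

Then $|Z|\le r$, and $Z$ is independent of $\varphi$. We show that, to first order, replacing $L$ by $M$ moves the threshold from $\theta_0$ to $\theta_0+Z$.

For $i\le k$, (1) gives $\langle x,m_i\rangle=u_i\cos\varphi+\theta_iv_i\sin\varphi+O(r^2)$. For $i>k$ it gives $\langle x,m_i\rangle=u_i\cos\varphi$. Summing the squares, we get, uniformly in $x$,

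$$
|P_Mx|^2=\cos^2\varphi+Z\sin2\varphi+O(r^2)=\cos^2(\varphi-Z)+O(r^2).
$$

Equivalently,

$$
|P_Mx|^2-\cos^2\theta_0=\sin(\theta_0+Z-\varphi)\,\sin(\theta_0+\varphi-Z)+O(r^2).
$$

Assume $r\le\varepsilon:=\frac12\min\{\theta_0,\pi/2-\theta_0\}$. The second sine is then at least $\sin\varepsilon$. The first has its argument in $[-\pi/2,\pi/2]$, so it has the sign of that argument and at least $2/\pi$ times its size. Hence, for some constant $C$,

$$
h_x(M)=\mathbf 1\{\varphi\le\theta_0+Z\}\qquad\text{unless }|\varphi-\theta_0-Z|\le Cr^2 .
$$

The exceptional event has probability $O(r^2)$, because $\varphi$ is independent of $Z$ and has bounded density. Outside this event, the hashes disagree exactly when $\varphi$ falls between $\theta_0$ and $\theta_0+Z$. Therefore

$$
1-g(\Theta)=\mathbb E\left|\int_{\theta_0}^{\theta_0+Z}q(t)\,dt\right|+O(r^2)=q(\theta_0)\,\mathbb E|Z|+O(r^2).
$$

Conditioning on $u$ and using the orthogonal invariance of $v$ gives

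$$
\mathbb E|Z|=\mathbb E|v_1|\;\mathbb E\Big(\sum_{i\le k}\theta_i^2u_i^2\Big)^{1/2}.
$$

Finally, the direction of $(u_1,\dots,u_k)$ is uniform on $S^{k-1}$ and independent of its length. The lemma follows, with $K=q(\theta_0)\,\mathbb E|v_1|\;\mathbb E|(u_1,\dots,u_k)|>0$. ∎

This completes the proofs of Theorems 1.2 and 1.3.

### A.3. Behavior in High Ambient Dimension

**Proof of Proposition 2.1.** Put $B_L=\{x:h_x(L)=1\}$. By (5), for fixed $\gamma\in(0,\pi/2)$, the set of points within angle $\gamma$ of a subspace of fixed positive dimension has measure $(\sin\gamma+o(1))^D$.

(a) We may assume $D\ge2d$. Since $g=1-2\mu(B_L)+2\mu(B_L\cap B_M)$, it suffices to find a far pair with a larger intersection than some near pair.

For the far pair take $\Theta=(cR,0,\dots,0)$. Then $L\cap M$ contains a line, so $\mu(B_L\cap B_M)\ge(\sin\theta_0+o(1))^D$.

For the near pair take all angles equal to $R/\sqrt d$. By (1), the operator $P_L+P_M$ has norm $\lambda=1+\cos(R/\sqrt d)<2$ and vanishes on $(L+M)^\perp$. Every $x\in B_L\cap B_M$ thus satisfies

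$$
|P_{L+M}x|^2\ge(2/\lambda)\cos^2\theta_0\ge\cos^2\gamma
$$

for some $\gamma\in(0,\theta_0)$ independent of $D$. Hence $\mu(B_L\cap B_M)\le(\sin\gamma+o(1))^D$, which is smaller than the measure for the far pair when $D$ is large.

(b) For lines at angle $t$, let $\sigma(t)=\mu(B_L\setminus B_M)/\mu(B_L)$. Then $1-g(t)=2\mu(B_L)\sigma(t)$, and $\sigma$ is nondecreasing by Lemma 3.1. Since $\mu(B_L)\to0$,

$$
\rho=(1+o(1))\,\sigma(R)/\sigma(cR).
$$

Use the notation of Appendix A.2 and condition on $\varphi\le\theta_0$. On its range, the variable $Y_D=D(\theta_0-\varphi)\cot\theta_0$ has density proportional to

$$
\left(\frac{\sin(\theta_0-y\tan\theta_0/D)}{\sin\theta_0}\right)^{D-2}.
$$

This tends to $e^{-y}$. By concavity of $\log\sin$, it is at most $e^{-y/2}$ for $D\ge4$. So $Y_D$ converges in law to a standard exponential variable $Y$. Independently, $W_D=\sqrt D\,u_1v_1$ converges in law to a standard normal variable $W$.

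Put $\beta=\alpha\cot\theta_0$. At angle $R=\alpha/\sqrt D$,

$$
\begin{aligned}
u_1\langle x,m_1\rangle&=\cos\varphi\cos R+u_1v_1\sin\varphi\sin R\\
&=\cos\theta_0+\frac{\sin\theta_0\tan\theta_0}{D}\Big(Y_D+\beta W_D-\frac{\beta^2}2+o(1)\Big),
\end{aligned}
$$

where the $o(1)$ term tends to zero in probability. Consequently,

$$
\sigma(\alpha/\sqrt D)\to\mathbb P\big(Y<\beta^2/2-\beta W\big)=\mathbb E\big(1-e^{\beta W-\beta^2/2}\big)_+=2\Phi(\beta/2)-1 .
$$

For each fixed $\alpha'>0$, we have $\sigma(cR)\ge\sigma(\alpha'/\sqrt D)$ for large $D$. Letting $D\to\infty$ and then $\alpha'\to\infty$ shows that $\sigma(cR)\to1$, which proves (b). ∎
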